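# Estimating Sum with Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of $n$ non-negative variables can be estimated from $\Theta(\sqrt n)$ samples drawn in proportion to value, and from $\Theta(\sqrt[3]n)$ samples if uniform sampling is also available. These bounds assume that every sample arrives with its value. In the motivating application a sample is only a name, and measuring its value is the expensive step. We separate the two costs and determine the optimal tradeoff between them, including its dependence on the accuracy, up to constant factors in the two budgets. For constant accuracy and $q=n^\gamma$ measurements, the optimal number of weighted samples is $\Theta(\max_{k\ge2}n^{1-1/k}/q^{k-2})$. It becomes $\Theta(\max_{k\ge2}n^{1-1/k}/q^{k-1-1/k})$ if uniformly random variables may also be measured. The tradeoff thus has infinitely many phases, and the known bounds lie in the first. At the other end, a *single* measurement suffices given $n/2^{\Theta(\sqrt{\log n})}$ samples, and this is optimal. Finally, sampling in proportion to other functions of the value, which gains nothing in the standard model, gives a polynomial improvement exactly when $\gamma<1/7$.

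## 1 Introduction

Motwani, Panigrahy and Xu [12] asked how to estimate the sum $S$ of non-negative variables $x_1,\dots,x_n$ when measuring a variable is costly. They proposed *linear weighted sampling*, which returns variable $i$ with probability $x_i/S$. They showed that about $\sqrt n$ samples are necessary and sufficient, that adding uniform sampling lowers this to about $\sqrt[3]n$, and that no other fixed weight functions lower it further. Beretta and Tětek [4] later found the right dependence on the accuracy.

These results count a sample and its measurement as one operation, so they do not say how few variables must be measured. The labels of the samples carry information about the ratios $x_i/S$, and measurements are indispensable only for fixing the scale. For example, one can measure a single sampled variable and then count how often its label recurs, but this takes $\Theta(n)$ samples. What is possible between this extreme and measuring every sample?

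We answer this question with matching upper and lower bounds. Some consequences, for constant accuracy, are as follows.

- With linear weighted sampling alone, $O(\sqrt n)$ samples still suffice if only $n^{1/6}$ of them are measured. The exponent $1/6$ is optimal.
- With uniform sampling as well, $q$ measurements require $\Theta(\sqrt{n/q})$ samples as long as $q\ge n^{1/7}$.
- Below these thresholds there is an infinite sequence of phases, governed by collisions of order $3,4,5,\dots$
- With one measurement, the optimal number of samples is $n/2^{\Theta(\sqrt{\log n})}$. This is far fewer than the $\Theta(n/\log n)$ needed to estimate entropy from labels alone [16].

### 1.1 Applications

In the web size application of [12], the variables are the sizes of domains. A random page gives the name of a domain with probability proportional to its size. Learning that size takes a crawl, as in the study of Lawrence and Giles [9], and weighted sampling favors the domains that are most expensive to crawl. Our results give the number of random pages needed for any budget of crawls. The upper bounds apply equally to counting the edges of a graph from random edges and few degree queries.

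More generally, $S$ is the normalizing constant of a distribution that is cheap to sample but whose unnormalized probabilities are expensive to evaluate. Our bounds also determine the cost of estimating the entropy of such a distribution (Corollary 1).

### 1.2 Related Work

For relative error $\epsilon\gg 1/\sqrt n$, Beretta and Tětek [4] proved the tight bounds $\Theta(\sqrt n/\epsilon)$ without uniform sampling and $\Theta(n^{1/3}/\epsilon^{4/3})$ with it. Their collision estimator reads only the values of repeated labels, but there can be $\Omega(\sqrt n)$ of those. Later work gives instance-dependent bounds [5] and exploits graph structure [3]. In the dual model of distribution testing [6], queries return normalized probabilities, so the scale is known. We know of no earlier tradeoff between samples and measurements for sum estimation.

Several of our ingredients have precedents. Estimating $S$ from the frequency of a measured set appears in [12, 5]. Comparing items seen $j$ and $j+1$ times goes back to Good [8]. Batu and Canonne [1] certify near-uniformity from the first three moments of a distribution, and we apply this idea to higher moments. The truncated weights of Section 4.1 are a form of bridge sampling [2, 11]. Section 4.2 uses collision counting [7] and the usual annealing product (see [14]). Our lower bounds match collision statistics, as in [13, 15]. One hard instance is a truncated and corrected version of Leipnik's discrete distributions with log-normal moments [10].

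## 2 Definitions and Summary of Results

As in [12], variables are called *buckets* and their values *sizes*. We assume that $n$ is known and $S>0$. A *sample* returns the label $i$ with probability $x_i/S$, and nothing else. A *measurement* of $i$ returns $x_i$.

In the *linear model* only labels that have been sampled may be measured. In the *hybrid model* any label in $[n]$ may be measured, so a uniform sample with its size costs one measurement.

A *$(T,q)$-estimator* is an adaptive randomized algorithm that takes at most $T$ samples and $q$ measurements and, on every input, outputs a value in $(1\pm\epsilon)S$ with probability at least $2/3$. Let $T^*=T^*(n,q,\epsilon)$ be the least $T$ for which one exists. Throughout, $0<\epsilon\le1/4$ and

$$\eta=\epsilon^2q,\qquad L=\ln\frac nq,\qquad N=\begin{cases}n&\text{in the hybrid model,}\\(1+\eta)n&\text{in the linear model.}\end{cases}$$

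For $R>1$ and integers $k\ge2$, define

$$g_k(R)=\frac{N^{1-1/k}\,q^{1/k}}{R^{k-1}},\qquad F(R)=\max_{k\ge2}\;k\,g_k(R).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, in both models, for all $0<\epsilon\le 1/4$ and $1\le q\le cn$,*

$$c\,F(1+C\eta)\;\le\;T^*\;\le\;C\,F(1+c\eta).$$

When $\epsilon^2n$ is large, setting $q=T$ recovers the two bounds of [4], both from the term $k=2$.

**Corollary 1.** *Fix $\epsilon$.*

*(1) For every constant $q\ge1$, $T^*=n/2^{\Theta(\sqrt{\log n})}$ in both models.*

*(2) For $q=n^\gamma$ with fixed $\gamma\in(0,1)$, $T^*$ is $\Theta(\max_{k\ge2}n^{1-1/k}/q^{k-2})$ in the linear model and $\Theta(\max_{k\ge2}n^{1-1/k}/q^{k-1-1/k})$ in the hybrid model.*

*(3) The bounds in (2) also hold for estimating the entropy of $(x_i/S)_i$ to a small constant additive error.*

The first phases are shown below. Phase $k$ ends at $\gamma=1/(k^2+k)$ in the linear model and at $\gamma=1/(k^2+k+1)$ in the hybrid model.

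| $k$ | Linear: range of $\gamma$ | Samples | Hybrid: range of $\gamma$ | Samples |
|---|---|---|---|---|
| 2 | $[1/6,\,1)$ | $n^{1/2}$ | $[1/7,\,1)$ | $n^{1/2}/q^{1/2}$ |
| 3 | $[1/12,\,1/6]$ | $n^{2/3}/q$ | $[1/13,\,1/7]$ | $n^{2/3}/q^{5/3}$ |
| 4 | $[1/20,\,1/12]$ | $n^{3/4}/q^{2}$ | $[1/21,\,1/13]$ | $n^{3/4}/q^{11/4}$ |

In *general weighted sampling*, a hybrid estimator may draw labels with probability proportional to $f(x_i)$, for any $f$ in a finite family that does not depend on $n$.

**Theorem 2.** *Fix $\epsilon$ and $\gamma\in(0,1)$, and let $q=n^\gamma$. Some finite family of power functions admits an $(O(\sqrt{n/q}),q)$-estimator. With any finite family, $\Omega(\sqrt{n/q})$ samples are necessary.*

So the conclusion of [12], that linear and uniform sampling cannot be improved upon, remains true for $\gamma\ge1/7$ and fails for every $\gamma<1/7$.

Our main estimators repeatedly keep the labels that recur in a fresh batch of samples. The sizes of the surviving sets tell us where to measure. Section 3 treats bounded $\eta$, where we show that some surviving set consists of buckets of nearly equal size. Section 4 treats large $\eta$, where it is enough that two consecutive sets have slightly overlapping size distributions. Section 5 proves the lower bounds. The Appendix derives Theorem 1 from Theorems 3–6, which all assume that $n/q$ exceeds a large absolute constant. It also proves the following elementary facts.

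**Lemma 1.** *(1) If $k$ maximizes $g_k(R)$, then $N/q\le R^{k(k+1)}$. If moreover $k\ge3$, then $N/q\ge R^{k(k-1)}$.*

*(2) $F(2R)\le\max_kg_k(R)$. For $R>2$ and all $k$, $k^2g_k(R)\le F(R/2)$.*

*(3) Let $\rho=\ln R$ and $\ell=\ln(N/q)$. Then $F(R)\le RN\rho^{-1}e^{-\sqrt{2\rho\ell}}$. If $\rho\le1/2$, then $F(R)\ge N\rho^{-1}e^{-1-2\sqrt{\rho\ell}}$.*

## 3 An Estimator using Few Measurements

Set $\delta=1/100$ and $\beta=10^4/\epsilon^2$. An algorithm outputs $0$ if a step is impossible or would exceed $q$ measurements. We bound expected numbers of samples. Stopping at $1/\delta$ times the bound adds at most $\delta$ to the failure probability.

A *round* of size $m$ consists of $\mathrm{Poisson}(m)$ samples. Write

$$\theta=m/S,\qquad\lambda_i=\theta x_i,\qquad y_i=1-e^{-\lambda_i}.$$

In a round, the labels appear independently $\mathrm{Poisson}(\lambda_i)$ times. Our task is to estimate $\theta$. For a set $B$, let $x(B)$ and $\lambda(B)$ denote the sums over $B$.

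A *sieve* starts from $A_0=[n]$ and lets $A_j$ be the set of labels of $A_{j-1}$ that appear in the $j$-th round. Labels belong to $A_j$ independently, with probabilities $y_i^j$. So $|A_j|$ has mean

$$M_j=\sum_iy_i^j$$

and variance at most $M_j$.

We first deal with inputs whose weight lies in buckets that are sampled often.

> **Direct**$(B,m')$
> 1. Take a round of size $m'$, and let $V$ be the number of its samples that lie in $B$.
> 2. If $V\ge2\beta$, measure $B$, output $m'x(B)/V$, and halt the whole algorithm. Otherwise return without measuring.

**Lemma 2.** *Direct halts with an answer outside $(1\pm\epsilon)S$ with probability at most $\delta$. If $m'x(B)/S\ge4\beta$, it halts with probability at least $1-\delta$.*

*Proof.* $V$ is Poisson with mean $\nu=m'x(B)/S$. If $\nu\ge\beta$, Chebyshev's inequality gives $V\in(1\pm\epsilon/2)\nu$ except with probability $4/10^4$. Then any output is accurate, and $V\ge2\beta$ if $\nu\ge4\beta$. If $\nu<\beta$, then $\Pr[V\ge2\beta]\le1/\beta$. □

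Call the input *spread* if $\sum_{i:\lambda_i<1}\lambda_i>\delta m$.

**Lemma 3.** *If the input is spread, then $M_1\ge\delta m/2$. Otherwise, the set $B$ of labels seen in $r$ samples has $\lambda(B)\ge\min(\delta m,r/2)$ with probability at least $1-4\delta$.*

*Proof.* The first claim follows from $y_i\ge\lambda_i/2$ for $\lambda_i<1$. For the second, call a sample *wasted* if the earlier labels have total $\lambda$ below $\delta m$, and the sample either repeats one of them or has $\lambda_i<1$. Each sample is wasted with probability at most $2\delta$. By Markov's inequality, at most half are wasted except with probability $4\delta$. If $\lambda(B)<\delta m$, every sample that is not wasted adds at least $1$ to $\lambda(B)$. □

On a spread input, the survival rates $M_{j+1}/M_j$ increase with $j$ and never exceed $1$. Their relative increase at step $j$ is the relative variance of $y_i$ among the survivors. So at some step this variance is small. The observed survival rate then estimates $y_i$ for a typical survivor, even though each survivor was seen only a few times.

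Suppose $\eta\le\eta_0$ for a constant $\eta_0\ge 1$. Let $\zeta=c_1\eta$, where the constant $c_1\le\delta^2/48000$ is so small that $c_1\eta_0$ is sufficiently small. Let $v=\sqrt{\zeta L}$ if $\zeta L\ge1$, and $v=0$ otherwise. Set

$$m=\frac2\delta\,ne^{-v},\qquad m'=\frac{40\beta m}{\delta q}=O(m/\eta).$$

> **FewEst**$(n,q,\epsilon)$
> 1. Let $B_0$ be the set of labels in $q$ samples, and call Direct$(B_0,m')$. If $v=0$, stop.
> 2. Let $K=\lfloor L/(2v)\rfloor-2$. Run a sieve for $K+2$ rounds, with set sizes $a_j$. Choose $j\in[1,K]$ minimizing $a_ja_{j+2}/a_{j+1}^2$.
> 3. Run a fresh sieve $A_0,\dots,A_{j+1}$. Pick a uniformly random $q$-subset $B$ of $A_j$, and call Direct$(B,m')$.
> 4. Measure $B$, and let $h(z)=\frac1q\sum_{i\in B}(1-e^{-zx_i})$. Solve $h(\theta')=|A_{j+1}|/|A_j|$ and output $m/\theta'$.

**Theorem 3.** *For $\eta\le\eta_0$, FewEst gives a $(T,q)$-estimator in both models with $T=O\big(\frac n\eta e^{-\sqrt{c_1\eta L}/2}\big)$.*

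*Proof.* At most $q$ labels are measured, and all have been sampled. The expected number of samples is $O((1+v)m/\eta)$, because $q\le m$ and because $L/v=v/\zeta$ when $v>0$. This is within the stated bound.

By Lemma 2 and the choice of $m'$,

$$\lambda(B)\ge\delta q/10\quad\Longrightarrow\quad\text{Direct}(B,m')\text{ halts with probability at least }1-\delta.\tag{1}$$

If the input is not spread, Lemma 3 and (1) show that Step 1 halts correctly with probability at least $1-6\delta$. No input is spread when $v=0$, since then $\delta m>n$. So assume that the input is spread and $v\ge1$. Then $L\ge L/v\ge1/\zeta$ is large, and $K\ge L/(4v)$.

*Choice of the level.* We have $M_1\ge ne^{-v}$, so Jensen's inequality gives

$$M_j\ge ne^{-jv}\ge qe^{L/2}\qquad(j\le K+2).\tag{2}$$

Let $\Delta_j=M_jM_{j+2}/M_{j+1}^2-1$. Since $M_{K+2}\le M_{K+1}$ and $M_1^2\le nM_2$,

$$\prod_{j=1}^K(1+\Delta_j)=\frac{M_{K+2}}{M_{K+1}}\cdot\frac{M_1}{M_2}\le\frac n{M_1}\le e^v.$$

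Hence some $j$ has $\ln(1+\Delta_j)\le v/K\le4\zeta$. By (2) and Chebyshev's inequality, all $a_j$ lie in $(1\pm\zeta)M_j$ except with probability $L^3e^{-L/2}\le\delta$. Each $\ln(1+\Delta_j)$ is then estimated to within $5\zeta$, so the chosen $j$ has $\Delta_j\le15\zeta$.

*The fresh sieve.* With $\mu=M_{j+1}/M_j$,

$$E\sum_{i\in A_j}(y_i-\mu)^2=M_{j+2}-M_{j+1}^2/M_j=\Delta_jM_j\mu^2.$$

Except with probability $2\delta$, we have $|A_j|\ge M_j/2\ge q$, and the average of $(y_i-\mu)^2$ over $A_j$ is at most $30\zeta\mu^2/\delta$. Fix such an $A_j$, and let $\bar y$ be the average of $y_i$ over it. Then $\bar y\ge\mu/2$, and the variance of $y_i$ over $A_j$ is at most $(120\zeta/\delta)\bar y^2\le\bar y^2$.

Each of the following fails with probability at most $\delta$.

- (a) $|A_{j+1}|/|A_j|\in(1\pm\epsilon/20)\bar y$. The conditional mean of $|A_{j+1}|$ is at least $M_{j+1}/4$, so Chebyshev's bound is $1600/(\eta e^{L/2})\le1600Le^{-L/2}$.
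- (b) $h(\theta)\in(1\pm\epsilon/20)\bar y$. Here Chebyshev's bound is $48000\zeta/(\delta\epsilon^2q)=48000c_1/\delta$.
- (c) $\frac1q\sum_{i\in B}y_i^2\le2\bar y^2/\delta$, by Markov's inequality.
- (d) If Step 4 is reached, then $\lambda(B)<\delta q/10$, by (1).

*The equation.* Suppose (a)–(d) hold and Step 4 is reached. Since $h(\theta)\le\lambda(B)/q$, we get $\bar y\le\delta/8$. By (b) and (c), $\frac1q\sum_{i\in B}y_i(1-y_i)\ge\bar y/2$. For $0\le s\le1$, both $e^{-\lambda_i}-e^{-(1+s)\lambda_i}$ and $e^{-(1-s)\lambda_i}-e^{-\lambda_i}$ are at least $sy_i(1-y_i)$. Therefore

$$h((1+\tfrac\epsilon2)\theta)\ge h(\theta)+\epsilon\bar y/4,\qquad h((1-\tfrac\epsilon2)\theta)\le h(\theta)-\epsilon\bar y/4.$$

By (a) and (b), $|A_{j+1}|/|A_j|$ is within $\epsilon\bar y/10$ of $h(\theta)$. As $h$ is continuous and increasing, $\theta'\in(1\pm\epsilon/2)\theta$, and the output is accurate. Including wrong outputs of Direct and the cutoff on samples, the failure probability is at most $10\delta$. □

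## 4 Estimators using Many Measurements

### 4.1 An Estimator for the Linear and Hybrid Models

With many measurements we no longer need a level of nearly equal sizes. It is enough that a typical size $s$ of level $j$ is also visible at level $j-1$ or at level $j+1$. The product of these two visibilities has a lower bound that does not depend on $s$ and can be read off the set sizes.

Let $Q=c_2\eta$, and assume $\eta\ge\eta_0:=4/c_2$. Put

$$w=\frac qQ=\frac1{c_2\epsilon^2},\qquad\kappa=\frac\delta{12},\qquad\tau=0.3\kappa w.$$

Choose the absolute constant $c_2$ small enough that $\delta\tau\ge2\beta/\delta$. In particular $q\ge w\ge10\beta$. Let $k$ maximize $g_k(Q)$, and use rounds of size $m=(2/\delta)g_k(Q)$. Note that $g_k(Q)\ge g_2(Q)\ge w$.

> **ManyEst**$(n,q,\epsilon)$
> 1. Let $B_0$ be the set of labels in $\lceil8\beta\rceil$ samples, and call Direct$(B_0,m)$.
> 2. Run $k+1$ independent sieves of $k+1$ rounds each, and let $a_l$ be the average size of level $l$. Put $\hat b_0=N$, $\hat b_l=\max(a_l,q)$ for $l\ge1$, and $\alpha_l=\kappa q/\hat b_l$. Choose $j\in[1,k]$ maximizing $a_j^2/(\hat b_{j-1}\hat b_{j+1})$.
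> 3. Run a fresh sieve. Measure a uniformly random label of its level $j$, and call the size $s$.
> 4. Run another fresh sieve $A_0,\dots,A_{j+1}$. For $l\in\{j-1,j\}$, omitting $l=0$ in the linear model:
>    - Measure each label of $A_l$ independently with probability $\alpha_l$. Let $U_l$ be the sum of $\min(1,x_i/s)$ over these labels.
>    - Measure each label of $A_{l+1}$ independently with probability $\alpha_{l+1}$. Let $V_l$ be the sum of $Z_i\min(1,s/x_i)$ over these labels, where $Z_i$ counts the appearances of $i$ in round $l+1$.
> 5. Choose the $l$ with the larger $\min(U_l,V_l)$, and output $ms\,(U_l/\alpha_l)/(V_l/\alpha_{l+1})$.

Let $b_0=N$ and $b_l=\max(M_l,q)$ for $l\ge1$. The next lemma is where the phases come from.

**Lemma 4.** *If $M_1\ge g_k(Q)$, then some $j\in[1,k]$ satisfies $Q^2M_j^2\ge b_{j-1}b_{j+1}$.*

*Proof.* Suppose not. First assume that $M_J\le q$ for some $J\in[2,k+1]$, and take the least such $J$. Define $z_0=N$, $z_j=M_j$ for $0<j<J$, and $z_J=q$. For $0<j<J$ we have $b_{j\pm1}=z_{j\pm1}$; for $j=2$ this uses $M_1\ge M_2>q$. So the ratios $r_j=z_{j+1}/z_j$ satisfy $r_j>Q^2r_{j-1}$, and

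$$q/N=r_0r_1\cdots r_{J-1}>(M_1/N)^JQ^{J(J-1)}.$$

This says that $M_1<g_J(Q)\le g_k(Q)$, a contradiction.

Otherwise $b_j=M_j>q$ for $1\le j\le k+1$. The ratios $r_j=b_{j+1}/b_j$ then satisfy $r_j>Q^2r_{j-1}$ for $1\le j\le k$, and $r_k\le1$. Hence $q/N<r_0\cdots r_{k-1}<Q^{-k(k+1)}$, contradicting Lemma 1(1). □

**Theorem 4.** *For $\eta\ge\eta_0$, ManyEst gives a $(T,q)$-estimator in either model with $T=O(k^2g_k(Q))$.*

*Proof.* The sample bound is immediate. If the input is not spread, Step 1 halts correctly with probability at least $1-6\delta$, by Lemmas 2 and 3. Assume that it is spread, so that Lemma 4 applies.

*Step 2.* Each $a_l$ has variance at most $M_l/(k+1)$. Except with probability $16/w\le\delta$,

$$|a_l-M_l|\le\tfrac14\max(M_l,w)\qquad(1\le l\le k+1).\tag{3}$$

Then $\hat b_l\in(1\pm\frac14)b_l$. The index supplied by Lemma 4 has $M_j\ge w$, and hence $a_j\ge\frac35\sqrt{\hat b_{j-1}\hat b_{j+1}}/Q$. The chosen index $j$ satisfies this last inequality too. In particular $a_j\ge3w/5$, so (3) gives $M_j\ge a_j/2$. It follows that

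$$\alpha_jM_j\ge\tau,\qquad\alpha_{j-1}\alpha_{j+1}M_j^2\ge\tau^2.\tag{4}$$

Also $\alpha_l\le\alpha_{l+1}$ and $\alpha_lM_l\le4\kappa q/3$. So Step 4 makes at most $6\kappa q$ measurements in expectation, and more than $q-1$ with probability at most $12\kappa=\delta$.

*Step 3.* Give label $i$ the mass $y_i^j/M_j$. Call it *extreme* if the labels of size at most $x_i$, or those of size at least $x_i$, have total mass below $\delta$. The extreme labels have total mass at most $2\delta$. Level $j$ has at least $M_j/2$ labels except with probability $4/M_j\le\delta$. So the label measured in Step 3 is extreme with probability at most $5\delta$. Assume that it is not.

Define $D_l=\sum_iy_i^l\min(1,x_i/s)$, with $y_i^0=1$. Using $\lambda_i\ge y_i$,

$$D_j\ge\sum_{x_i\ge s}y_i^j\ge\delta M_j,\qquad\theta sD_{j-1}\ge\sum_{x_i\le s}y_i^{j-1}\lambda_i\ge\delta M_j.\tag{5}$$

*Step 4.* Since $\lambda_i\min(1,s/x_i)=\theta s\min(1,x_i/s)$, the means of $U_l$ and $V_l$ are

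$$u_l=\alpha_lD_l,\qquad v_l=\alpha_{l+1}\theta sD_l.$$

By (4) and (5), we have $u_j\ge\delta\tau$, $v_{j-1}\ge\delta\tau$ and $u_{j-1}v_j\ge(\delta\tau)^2$. So some $l^*\in\{j-1,j\}$ has

$$\min(u_{l^*},v_{l^*})\ge\delta\tau\ge2\beta/\delta.$$

In the linear model $u_0\le\alpha_0n=\kappa q/(1+\eta)<\beta$, so $l^*$ is not the omitted index.

Both $U_l$ and $V_l$ are sums of independent terms. Bounding variances by second moments, with $E[Z_i^2]=\lambda_i+\lambda_i^2$, gives

$$\mathrm{var}(U_l)\le u_l,\qquad\mathrm{var}(V_l)\le(1+\theta s)v_l\le v_l+v_l^2/u_l.$$

The last step uses $\alpha_l\le\alpha_{l+1}$. Hence, for each $l$ used, except with probability $\delta$:

- if $\min(u_l,v_l)\ge\beta$, then $U_l$ and $V_l$ are within a factor $1\pm\epsilon/3$ of their means (Chebyshev);
- otherwise, $\min(U_l,V_l)<\beta/\delta$ (Markov).

The index $l^*$ then has $\min(U_{l^*},V_{l^*})\ge\beta/\delta$, so Step 5 chooses an index of the first kind. Its output is within a factor $1\pm\epsilon$ of $ms/(\theta s)=S$. The total failure probability is at most $11\delta$. □

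### 4.2 An $O(\sqrt{n/q})$ Estimator using General Weighted Sampling

*Proof of the upper bound in Theorem 2.* Fix an integer $D$ with $h:=1/D<\min(\gamma,(1-\gamma)/2)$. We use the weight functions $x^u$ for $u\in\{1,1+h,\dots,2-h\}$. Write $S_u=\sum_ix_i^u$. Let $\pi=S_2/S^2$ be the collision probability of linear sampling, and let $\pi_0=\delta\epsilon^2q/n$.

Among $T$ linear samples, the fraction $\hat\pi$ of colliding pairs has mean $\pi$ and variance $O(\pi/T^2+\pi^{3/2}/T)$ [7, 1]. So $T=O(\sqrt{n/q})$ samples give $|\hat\pi-\pi|\le\frac\epsilon4\max(\pi,\pi_0/4)$ with probability at least $1-\delta$.

If $\hat\pi\le\pi_0/2$, then $\pi\le\pi_0$. We measure $q$ uniformly random buckets and output $n$ times their average. Its relative variance is at most $n\pi/q\le\delta\epsilon^2$, which suffices.

Otherwise $\pi\ge\pi_0/4$, so $\hat\pi\in(1\pm\epsilon/4)\pi$. We use the identity

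$$S=\frac1\pi\prod_u\frac{S_{u+h}}{S_u}.$$

The factor indexed by $u$ is the mean of $x_i^h$ under the weight function $x^u$. Its relative second moment $S_uS_{u+2h}/S_{u+h}^2$ is invariant under scaling, so assume $\max_ix_i=1$. Then $S_{u+2h}\le S_{u+h}$, and Hölder's inequality gives

$$S_u\le n^{h/(u+h)}S_{u+h}^{u/(u+h)}\le n^hS_{u+h}.$$

So the relative second moment is at most $n^h$. Thus $O(n^h)$ measured samples estimate the whole product within $1\pm\epsilon/4$ with probability $1-\delta$. This fits both budgets for large $n$. □

## 5 Lower Bounds

We construct two random inputs that look alike but have different ratios between sampling rate and size. Let $t=3\epsilon$. Consider two distributions $P,P'$ of a size $x$ and a count $Z\sim\mathrm{Poisson}(\lambda)$, where $\lambda=x$ under $P$ and $\lambda=e^tx$ under $P'$. Draw $n$ buckets independently from one of them.

An *observer* sees all counts and then adaptively measures at most $q$ buckets. In the linear model these must have $Z\ge1$. Its *view* consists of its coins and everything it sees.

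**Lemma 5.** *Let $\Lambda_0\ge1600/\epsilon^2$. Suppose that under both distributions $\sum_i\lambda_i\ge\Lambda_0$ with probability at least $0.99$. Suppose also that for every observer the two laws of the view have Kullback–Leibler (KL) divergence at most $0.01$, in one of the two directions. Then $T^*>\Lambda_0/2$.*

*Proof.* Let $\Lambda=\sum_i\lambda_i$ and $Y=\sum_iZ_i$. With probability at least $0.98$, we have $\Lambda\ge\Lambda_0$ and $Y\in(1\pm\epsilon/4)\Lambda$. List each label $i$ exactly $Z_i$ times, in random order. Given the sizes and $Y$, this list consists of $Y$ independent samples. An observer can therefore run a $(\Lambda_0/2,q)$-estimator on it and obtain an output $S'$.

We have $S=\Lambda$ under $P$ and $S=e^{-t}\Lambda$ under $P'$. Let $I=[\ln\frac{1-\epsilon}{1+\epsilon/4},\ln\frac{1+\epsilon}{1-\epsilon/4}]$, which has length less than $t$. With probability at least $0.64$, $\ln(S'/Y)$ lies in $I$ under $P$ and in $I-t$ under $P'$. So the views have total variation distance at least $0.28$, contradicting Pinsker's inequality. □

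Since the buckets are independent, the chain rule splits the divergence into two parts. The first is $n$ times the divergence of what is shown for free about one bucket. The second is the expected sum, over the measured buckets, of the divergence of the size conditioned on that free information.

**Theorem 5.** *If $\eta\le1/4000$, then $T^*=\Omega\big(\frac n\eta e^{-\sqrt{8000\eta L}}\big)$ in both models.*

*Proof.* Let $\sigma^2=4000\eta\le1$ and $a=\sqrt{2L}\ge\sigma$. Under both $P$ and $P'$, take

$$\lambda=\sigma^{-2}e^{\sigma(G-a)},$$

where $G$ is standard normal. The counts then have identical laws.

Given $Z=j$, the variable $u=\ln\lambda$ has density proportional to $e^{-\Psi(u)}$, where $\Psi(u)=(u-u_0)^2/(2\sigma^2)-ju+e^u$ and $u_0$ is the prior mean of $u$. The log-size is $u$ under $P$ and $u-t$ under $P'$. Since $E[\Psi'(u)\mid Z=j]=0$, measuring this bucket contributes

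$$E[\Psi(u+t)-\Psi(u)-t\Psi'(u)\mid Z=j]=\frac{t^2}{2\sigma^2}+(e^t-1-t)\,E[\lambda\mid Z=j].$$

Moreover,

$$E[\lambda\,\mathbf 1_{\lambda>\sigma^{-2}}]=\sigma^{-2}e^{-\sigma a+\sigma^2/2}\Pr[G>a-\sigma]\le\sigma^{-2}e^{-a^2/2}=\frac q{n\sigma^2}.$$

So however the measured buckets are chosen, the expected sum of $E[\lambda_i\mid Z_i]$ over them is at most $2q/\sigma^2$. Using $e^t-1-t\le t^2$, the total divergence is at most $2.5\,t^2q/\sigma^2<0.01$.

With probability $0.99$, at least $n/3$ buckets have $G\ge0$. So we may take $\Lambda_0=ne^{-\sigma a}/(3\sigma^2)$. Finally, $\epsilon^2\Lambda_0\ge e^{L-\sqrt{2L}}/12000\ge1600$ for large $L$, and Lemma 5 applies. □

For larger $\eta$ we place the sizes on a geometric progression, so that a bucket seen $j$ times almost always has the $j$-th size. Measuring it then reveals almost nothing. A change in the sampling rate can be hidden by changing the number of buckets of each size.

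**Theorem 6.** *There is an absolute constant $C_1$ such that, if $\eta\ge1/4000$ and $R=C_1(1+\eta)$, then $T^*\ge\frac18\max_kg_k(R)$ in either model.*

*Proof.* The implied constants below are absolute and do not depend on $C_1$, which is taken sufficiently large. Let $k$ maximize $g_k(R)$. For $1\le l\le k-1$, a bucket of *type* $l$ has size

$$\xi_l=(q/N)^{1/k}R^{2l-k}.$$

All $\xi_l$ are at most $1$. This is clear for $k=2$, and follows from Lemma 1(1) for $k\ge3$. Set

$$P(\text{type }l)=\frac NnR^{-l^2}e^{\xi_l},\qquad P'(\text{type }l)=\frac NnR^{-l^2}e^{e^t\xi_l-tl}(1+d_l),$$

with small corrections $d_l$ chosen below. With the remaining probability the bucket is empty. That probability is $1-O(1/C_1)\ge1/2$.

Under $P$, the expected number of buckets with type $l$ and count $j$ is

$$w_{jl}=NR^{-l^2}\frac{\xi_l^j}{j!}=\frac{W_j}{j!}R^{-(j-l)^2},\qquad\text{where }W_j=N(q/N)^{j/k}R^{j^2-jk}.$$

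Note that $W_1=g_k(R)$ and $W_k=q$. Under $P'$ the expected number is $w_{jl}(1+r_{jl})$, where $r_{jl}=e^{t(j-l)}(1+d_l)-1$.

*Matching the counts.* We choose the $d_l$ so that each count $j\in[1,k-1]$ has the same probability under $P$ and $P'$. This is the linear system

$$d_j+\sum_{l\ne j}R^{-(j-l)^2}e^{t(j-l)}d_l=-\sum_{l\ne j}R^{-(j-l)^2}\big(e^{t(j-l)}-1\big).$$

The off-diagonal row sums are $O(1/R)$ and the right sides are $O(t/R)$. So there is a solution with $\max_l|d_l|=O(t/R)$. Consequently

$$r_{ll}=O(t/R),\qquad|r_{jl}|\le2te^{|j-l|}\quad\text{for all }j,l.\tag{6}$$

We now bound the KL divergence of $P'$ from $P$, using that it is at most the $\chi^2$ divergence.

*Free information.* We also reveal the type of every bucket with $Z\ge k$, which only helps the observer. For $j\ge k$, the facts $W_k=q$ and $\xi_l\le1$ give $w_{jl}\le qR^{-(k-l)^2}/(j-k)!$. Hence

$$\sum_{j\ge k}\sum_lw_{jl}e^{2(j-l)}=O(q/R).$$

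By (6), the outcomes with $Z\ge k$ contribute $O(t^2q/(Rn))$ to the $\chi^2$ divergence of one bucket, and their total probability changes by $O(tq/(Rn))$. The outcomes $1,\dots,k-1$ contribute nothing. The outcome $Z=0$ has probability at least $1/2$, so it contributes $O((tq/(Rn))^2)$. Over all $n$ buckets the divergence is $O(t^2q/R)$.

*Measuring a bucket with count $j\in[1,k-1]$.* The two conditional laws have the same normalizer, which is at least $w_{jj}$. By (6), their $\chi^2$ divergence is at most

$$\sum_lR^{-(j-l)^2}r_{jl}^2=O(t^2/R).$$

*Measuring a bucket with count $0$.* This happens only in the hybrid model, where $N=n$ and $w_{jl}/n\le R^{-l^2}/j!$. By (6),

$$\frac1n\sum_{j,l}w_{jl}r_{jl}^2=O(t^2/R),\qquad\frac1n\sum_{j,l}w_{jl}|r_{jl}|=O(t/R).$$

The second bound controls the change in the probability of an empty bucket. So the joint laws of $(x,Z)$ have divergence $O(t^2/R)$. Since $P'(Z=0)\ge1/2$, the chain rule gives the same bound for the laws of $x$ conditioned on $Z=0$.

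The total divergence is therefore $O(t^2q/R)=O(1/C_1)\le0.01$.

*Total rate.* Under either distribution, the number of buckets of type $1$ is binomial with mean at least $N/(3R)\ge n/(6C_1q)$. For large $n/q$, it is at least $N/(4R)$ with probability $0.99$. Each of these buckets has $\lambda\ge\xi_1$, so we may take $\Lambda_0=N\xi_1/(4R)=g_k(R)/4$. Finally,

$$\epsilon^2\Lambda_0\ge\frac{\epsilon^2g_2(R)}4\ge\sqrt{\frac nq}\cdot\frac\eta{4C_1(1+\eta)}\ge1600$$

for large $n/q$, and Lemma 5 applies. □

The remaining bound adapts the $0/1$ inputs of [12].

*Proof of the lower bound in Theorem 2.* The implied constants here depend only on the family. Let $c'$ be a small constant and $n_1=\lfloor c'n/q\rfloor$. Take a uniformly random $0/1$ input with either $n_1$ or $2n_1$ ones. An estimator must distinguish the two cases. Suppose that $T\le c'\sqrt{n_1}$, and draw $T$ samples in advance for every $f$ that does not vanish on both $0$ and $1$.

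Every such $f$ gives each label probability $O(1/n_1)$. So all drawn labels are distinct except with probability $O(c'^2)$. Conditioned on this, in both cases they form a uniformly random sequence of distinct labels. Given the sequence, a label drawn by an $f$ with $f(0)=0$ has size $1$. By symmetry, any other label has size $0$ except with probability $O(n_1/n)=O(c'/q)$. Call these the default answers.

Fix the sequence and the coins. The run that receives only default answers measures at most $q$ labels, so the real run agrees with it except with probability $O(c')$. The two cases are thus within total variation distance $O(c')$, a contradiction for small $c'$. □

## Appendix

**Proof of Lemma 1.** (1) This follows from $g_{k+1}/g_k=(N/q)^{1/(k(k+1))}/R$.

(2) Use $k\le2^{k-1}$ and $g_k(2R)=2^{-(k-1)}g_k(R)$.

(3) Write $kg_k(R)=RNk\,e^{-\ell/k-\rho k}$. For the upper bound, use $ke^{-\rho k/2}\le1/\rho$ and $\ell/k+\rho k/2\ge\sqrt{2\rho\ell}$. For the lower bound, take $k=\lceil\sqrt{\ell/\rho}+1/\rho\rceil\ge2$. Then $k\ge1/\rho$, $\ell/k\le\sqrt{\rho\ell}$ and $\rho(k-1)\le1+\sqrt{\rho\ell}$. □

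**Proof of Theorem 1.** Note that $F$ is decreasing in $R$.

*Upper bound.* If $\eta\ge\eta_0=4/c_2$, Theorem 4 and Lemma 1(2) give $T^*=O(F(Q/2))$, and $Q/2\ge1+c_2\eta/4$.

If $\eta\le\eta_0$, then $\ell=O(L)$. For small $c$, Lemma 1(3) with $\rho=\ln(1+c\eta)\le c\eta$ gives

$$F(1+c\eta)\ge\frac n\eta\,e^{-1-2\sqrt{c\eta\ell}}\ge\frac n{e\eta}\,e^{-\sqrt{c_1\eta L}/2},$$

and Theorem 3 applies.

*Lower bound.* If $\eta\ge1/4000$, Theorem 6 and Lemma 1(2) give $T^*\ge F(2C_1(1+\eta))/8$. This is at least $F(1+C\eta)/8$ for large $C$.

If $\eta\le1/4000$, then $\ln(1+C\eta)\ge\eta\ln(1+C)\ge4000\eta$ for large $C$. Lemma 1(3) then gives $F(1+C\eta)=O\big(\frac n\eta e^{-\sqrt{8000\eta L}}\big)$, and Theorem 5 applies. □

**Proof of Corollary 1.** (1) Both values of $R$ in Theorem 1 are constants greater than $1$. Lemma 1(3) gives the upper bound, and the term $k=\lceil\sqrt{\ln n}\rceil$ gives the lower bound.

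(2) Both values of $R$ are $\Theta(q)$, and $N$ is $n$ or $\Theta(nq)$. Since $kg_k\le kNR^{1-k}$, only boundedly many $k$ can attain the maximum. So the constants in $R$ affect $F$ only by a constant factor.

(3) Let $p_i=x_i/S$. The entropy of $p$ equals $\ln S-E_{i\sim p}[\ln x_i]$, and $\mathrm{var}_p(\ln x_i)\le E_p[\ln^2p_i]=O(\log^2n)$. So $O(\log^2n)$ further samples and measurements convert an estimate of the entropy into one of $\ln S$, and conversely. This cost is negligible in (2). □
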